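\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CR}{\mathrm{cr}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\guide}{\mathrm{guide}}

\title{\bf When Spatial Locality Makes Waiting Time Competitive\\ in Single-server Online Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the spatial locality model of Guragain and Sharma, every request of an online routing problem is released within distance $\Delta$ of the online server. The model was introduced to improve constant competitive ratios for the makespan. We study the maximum waiting time (flow time), for which no competitive algorithm exists in the original online model, even on the line. We consider one server and call an algorithm $c$-competitive if no request waits longer than $c\,(OPT+\Delta)$. A term in $\Delta$ is unavoidable, and running time is not restricted.

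Our main result determines the classes of networks on which locality gives a constant ratio for online TSP. For every connected graph with $g$ independent cycles, the best deterministic ratio, in the worst case over edge lengths, lies between $g/80$ and $(g+2)^{O(g+1)}$. Hence a class of graphs admits a constant ratio if and only if $g$ is bounded on it. In particular, the class of all trees does. In the Euclidean plane no constant ratio is possible. An online server of speed $1+\varepsilon$ achieves ratio $O(1/\varepsilon)$ on arbitrary metrics, even for dial-a-ride, and this order is optimal as $\varepsilon\to0$. Finally, the makespan ratio for nomadic online TSP on the line tends to $1$ as $\Delta$ becomes small relative to the diameter of the input.
\end{abstract}

\section{Introduction}
In the online traveling salesman problem ({\sc oTsp}), requests appear over time at points of a metric space, and a server moving at unit speed has to visit them. In the online dial-a-ride problem ({\sc oDarp}), each request has to be carried from a source to a destination. Most work on these problems minimizes the {\em makespan}, the time at which the last request is served. This says little about a service that runs all day. What a customer experiences is the {\em waiting time}, or flow time, between the release of a request and its completion.

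The maximum waiting time has long been an obstacle for competitive analysis. On a path of length $D$, an adversary can wait until time $D$ and release one request at the end farther from the online server. The offline server is already there, while the online server needs time at least $D/2$. So no algorithm is competitive, and neither randomization nor a faster server changes this \cite{Krumke02}.

Guragain and Sharma \cite{GS25} recently proposed the {\em spatial locality} model. It is motivated by ride-hailing platforms, which offer a driver only those requests that lie within some radius $\Delta$ of the vehicle. They studied the makespan, for which constant ratios exist with or without locality. Their model also excludes the example above, since an isolated request now waits at most $\Delta$. However, locality does not stop a backlog from forming. While the server travels to an old request, new ones appear behind it, and the outstanding requests can spread over a region much larger than $\Delta$. This leads to the question of this paper: {\it In which spaces does spatial locality make the maximum waiting time competitive?}

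\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{llcll}
\toprule
{\bf Model} & {\bf Metric} & {\bf Speed} & {\bf Ratio} & {\bf Reference}\\
\midrule
Original & line & any & unbounded & \cite{Krumke02}\\
Non-abusive adversary & line & $1$ & $O(1)$ & \cite{Krumke02}\\
\midrule
{\bf Spatial} & every tree & $1$ & $O(1)$ & Theorem \ref{thm:upper}\\
{\bf Spatial} & every graph, worst-case lengths & $1$ & $g/80$ to $(g+2)^{O(g+1)}$ & Theorem \ref{thm:main}\\
{\bf Spatial} & Euclidean plane & $1$ & unbounded & Theorem \ref{thm:plane}\\
{\bf Spatial} & arbitrary, worst case & $1+\varepsilon$ & $\Theta(1/\varepsilon)$ & Theorems \ref{thm:plane}, \ref{thm:speed}\\
\bottomrule
\end{tabular}
\caption{Maximum waiting time for {\sc oTsp} with one server. In the spatial rows the ratio is taken against $OPT+\Delta$, and $g$ is the number of independent cycles. The last row also holds for {\sc oDarp}.}
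\label{table:summary}
\end{table}

\vspace{2mm}
\noindent{\bf Contributions.}
All results concern a single server and deterministic algorithms. For waiting time, we compare an algorithm with $OPT+\Delta$, where $OPT$ is the optimal offline maximum waiting time. No additive term depending on the size of the space is allowed. As in \cite{GS25}, running time is not restricted. Table \ref{table:summary} summarizes the bounds.

\begin{itemize}
\item On {\em every} connected graph $(V,E)$ with $g=|E|-|V|+1$ independent cycles, some choice of edge lengths forces ratio at least $g/80$ for {\sc oTsp}. In the Euclidean plane the ratio is unbounded. In the Manhattan plane a server of speed $1+\varepsilon$ has ratio $\Omega(1/\varepsilon)$. ({\bf Section \ref{section:lower}})

\item We give an algorithm for {\sc oTsp} with ratio $(g+2)^{O(g+1)}$ on every network, whatever its size, degrees and edge lengths. This yields our main theorem: {\em a class of graphs admits a constant ratio for all edge lengths if and only if its graphs have boundedly many independent cycles.} ({\bf Section \ref{section:tsp}})

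\item With speed $1+\varepsilon$, $0<\varepsilon\le1$, a simple algorithm for uncapacitated {\sc oDarp} has maximum waiting time at most $12\,OPT/\varepsilon+2\Delta$ on an arbitrary metric. ({\bf Section \ref{section:darp}})

\item At unit speed, the same algorithm has makespan ratio at most $1+8\sqrt{\delta}+12\delta$ for nomadic {\sc oTsp} on the line. Here $\delta=\Delta/D$, and $D$ is the diameter of the request locations together with the origin. This tends to $1$ as $\delta\to0$, whereas the bound stated in \cite{GS25} is never below $5/3$. ({\bf Section \ref{section:line}})
\end{itemize}

\vspace{2mm}
\noindent{\bf Challenges and Techniques.}
The offline server may be busy at all times. A constant-factor approximation of its route is then of no use, because any recurring loss, however small, can add up to an unbounded delay.

For the upper bound, we must therefore cut the request stream into pieces online without losing any length at the cuts. The best way to cut at one time may depend on how we cut much later. We remove this dependence by showing that the cost of a window of $O(g+1)$ time blocks can be replaced by a sum of two terms, one for each end of the window (Lemma \ref{lemma:separable}). The proof shrinks the network. Either some part of the window lies in a tree, or the offline route crosses a small set of edges so often that these edges can be shortened for free. Locality is used to restart the server near the requests when it runs out of information.

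For the lower bound, locality forces the offline server to be near the online server at every release, so it cannot simply run ahead. Our adversary instead stores the accumulated delay as the distance between two groups of requests, between which both servers shuttle. On a cycle of the right length, it makes the online server waste a constant amount of time, and uses that time to move the groups farther apart. It then slides both groups to the next cycle.

\vspace{2mm}
\noindent{\bf Previous Work.}
We begin with the makespan. The study of {\sc oTsp} started in \cite{Ausiello01}. Tight ratios are known on the line \cite{Bjelde21}, and the half-line was recently revisited in \cite{Baligacs26}. For {\sc oDarp}, see \cite{Ascheuer00,Baligacs23}. Advance notice of requests was studied in \cite{Jaillet06,Allulli08}. For one nomadic server under spatial locality, \cite{GS25} states {\sc oTsp} ratios of $\min\{2.41,2+\delta\}$ on arbitrary metrics and $\min\{2.04,1+\frac{1+\delta}{1+\beta}\}$ on the line, where $0\le\beta\le\frac12$. We use the model of \cite{GS25} but none of its theorems.

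For waiting time, Hauptmeier et al.\ \cite{Hauptmeier00} obtain guarantees under a bound on the load. Krumke et al.\ \cite{Krumke02} give a constant ratio on the line against a {\em non-abusive} adversary, whose server may only move toward outstanding requests. Our offline server has no such restriction. On uniform metrics, {\sc oTsp} has a $2$-competitive algorithm, while unit-capacity {\sc oDarp} has no competitive algorithm \cite{Krumke05}.

The closest work is by Guo et al.\ \cite{Guo21} on online food delivery, in which every request is carried from a fixed depot. They prove a constant ratio on trees for uncapacitated vehicles, a linear lower bound on a particular family of planar graphs, and ratio $\Theta(1/\varepsilon)$ with speed $1+\varepsilon$. We take from them the idea of dividing time into blocks and splitting some blocks between an earlier and a later trip. Lemma \ref{lemma:tree} is an unrooted form of their tree argument. Repeating a binary choice that the algorithm must make too early is also the idea of their lower bound. In their problem, all requests lie within distance $OPT$ of the depot, whereas here the input can be arbitrarily large compared with $OPT+\Delta$. The new ingredients are the treatment of cycles in the upper bound, the moving reference points that replace the depot, and the shuttling adversary, which works on every graph with many cycles.

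\section{Model}
\label{section:model}
The server moves continuously in a metric space in which any two points are joined by a shortest path. It starts at an origin $o$ at time $0$ and has speed at most $1$ unless stated otherwise. The input is a finite sequence $\sigma=r_1,\ldots,r_m$ with $r_i=(t_i,e_i,d_i)$ and $t_1\le\cdots\le t_m$. Request $r_i$ becomes known at its release time $t_i$. It is served once the server has visited the source $e_i$ and then the destination $d_i$, both at or after $t_i$. Capacity is unlimited. In {\sc oTsp}, $e_i=d_i$.

A released request is {\em outstanding} until its completion time $t_i'$. For an online algorithm $OL$ we write
$$OL(\sigma)=\max_{1\le i\le m}(t_i'-t_i).$$
$OPT(\sigma)$, or just $OPT$, is the least such value for a unit-speed server that knows $\sigma$ in advance.

\begin{definition}[{\bf spatial locality} \cite{GS25}]
A sequence $\sigma$ is $\Delta$-local for $OL$ if $\dist(pos_{OL}(t_i),e_i)\le\Delta$ for all $i$, where $pos_{OL}(t)$ is the position of the online server at time $t$.
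\end{definition}

The algorithm knows the space and $\Delta>0$. It is {\em $c$-competitive} if
$$OL(\sigma)\le c\,(OPT(\sigma)+\Delta)$$
for every $\sigma$ that is $\Delta$-local for it. The term $\Delta$ is needed, since a single request can give $OL(\sigma)\ge\Delta$ and $OPT(\sigma)=0$.

A {\em network} is a finite connected graph $G=(V,E)$, possibly with loops and parallel edges, with positive edge lengths. The server and the requests may be at any point of any edge. The number of independent cycles, or {\em cycle rank}, is $g=|E|-|V|+1$. We let $\CR(G)$ be the infimum of all $c$ such that {\sc oTsp} has a $c$-competitive deterministic algorithm on $G$ for every choice of lengths, origin and $\Delta$.

For $g\ge1$, the {\em core} is what remains after repeatedly deleting vertices of degree one. Its vertices of degree at least three are {\em branch vertices}; if the core is a cycle, we designate one of its vertices as a branch vertex. The branch vertices cut the core into paths, possibly closed, called {\em threads}. Every cycle is a union of threads. Counting degrees shows that there are at most $3g$ threads.

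\section{Lower Bound}
\label{section:lower}
All three lower bounds come from one adversary. We take $\Delta=11$; other values follow by scaling. The online server has speed $1+\varepsilon$, where $\varepsilon\ge0$.

\vspace{2mm}
\noindent{\bf Relays.}
A {\em relay} is a sequence of {\em clusters} $K_0,\ldots,K_n$ with {\em centers} $x_0,\ldots,x_n$ such that:
\begin{itemize}
\item[(i)] $K_i$ consists of one or two points within distance $1$ of $x_i$, with $x_0=o$ and $K_0=\{o\}$;
\item[(ii)] $\dist(x_i,x_{i+2})\le1$;
\item[(iii)] $L_i:=\dist(x_i,x_{i+1})\ge8$, and $L_0=10$.
\end{itemize}
Note that $|L_{i+1}-L_i|\le1$.

At time $a_0=0$, the adversary releases a request at each point of $K_1$. It then plays rounds $i=0,\ldots,n-1$. Round $i$ starts at time $a_i$, with the server at a point of $K_i$ and an outstanding request at each point of $K_{i+1}$. It ends at the first time $a_{i+1}$ by which these requests are all served. During the round, if $i+2\le n$, the adversary applies the following rule.
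\begin{quote}
Whenever the server is at distance exactly $3$ from $x_{i+2}$ and some point of $K_{i+2}$ has no outstanding request, release a request at each point of $K_{i+2}$.
\end{quote}
All releases are $11$-local. The server starts the round within distance $2$ of $x_{i+2}$ and ends it at distance at least $7$. After its last moment at distance $3$, every point of $K_{i+2}$ has an outstanding request, as the next round requires.

If some round lasts $\Lambda:=(L_{n-1}-2)/(1+\varepsilon)$ time units, the adversary stops for good. The server travels at least $4$ between two applications of the rule in one round, so the sequence is finite. The last round cannot take less than $\Lambda$, and some request waits through the whole of each round. Hence $OL(\sigma)\ge\Lambda$ in all cases.

\vspace{2mm}
\noindent{\bf Traps.}
Suppose that $x^+,x^-$ are within distance $1$ of $x$, that $y^+,y^-$ are within distance $1$ of $y$, and that for some $\alpha$, some $\gamma>0$ and both signs $s$,
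$$\dist(x,y^+)=\dist(x,y^-),\qquad \dist(x^s,y^s)=\alpha,\qquad \dist(x^s,y^{-s})=\alpha+\gamma.$$
A {\em trap} of {\em gain} $\gamma$ consists of four consecutive clusters
$$K_i=\{x\},\quad K_{i+1}=\{y^+,y^-\},\quad K_{i+2}=\{x^+,x^-\},\quad K_{i+3}=\{y^s\}$$
with centers $x,y,x,y$, where $y^s$ is the position of the online server at time $a_{i+1}$. The sign is known in time, because requests in $K_{i+3}$ are first released in round $i+1$. The rounds of the trap are $i,i+1,i+2$.

Our relays consist of disjoint traps and of one-point clusters. They are fixed in advance except for the signs. Let $\Gamma(j,i)$ be the total gain of the traps whose three rounds are all among $j,\ldots,i-1$.

\begin{lemma}
\label{lemma:relay}
Suppose that $\varepsilon L_k\le1$ for all $k$, and that for all $0\le j\le i<n$,
\begin{equation}
\label{eq:budget}
\Gamma(j,i)-\varepsilon\sum_{k=j}^{i-1}(L_k+4)\ \ge\ 2(L_i-L_j)-10 .
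\end{equation}
Then $OPT(\sigma)+\Delta\le80$.
\end{lemma}
\begin{proof}
We order the two-point clusters of each trap as $(y^s,y^{-s})$ and $(x^{-s},x^s)$. If the game stopped before $s$ was determined, either sign will do. Let $w_k$ be the length of the shortest route from the last point of $K_k$ through $K_{k+1}$ in this order. For a completed round $k$, let $v_k$ be the length of the shortest route from $pos_{OL}(a_k)$ through $K_{k+1}$ in the order used by the online server. Both numbers lie in $[L_k-2,L_k+4]$, and round $k$ lasts at least $v_k-\varepsilon(L_k+4)$.

Outside traps, and in the first round of a trap, $v_k=w_k$. Over the other two rounds of a trap, the online route goes from $y^s$ through $x^+$ and $x^-$ back to $y^s$. It has length $2\alpha+\gamma+\dist(x^+,x^-)$. The route $y^{-s},x^{-s},x^s,y^s$ is shorter by $\gamma$. At most four of the rounds $j,\ldots,i-1$ belong to traps not counted in $\Gamma(j,i)$, and each of them has $v_k\ge w_k-6$. By \eqref{eq:budget}, for every round $i$ that starts and every $j\le i$,
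\begin{equation}
\label{eq:elapsed}
a_i-a_j\ \ge\ \sum_{k=j}^{i-1}w_k+2(L_i-L_j)-34 .
\end{equation}

The offline server visits the clusters in order. At a two-point cluster it moves back and forth until it has made a pass, from the first point to the last, that began no earlier than the last release for that cluster. At a one-point cluster it waits for the last release. Let $f_k$ be the time at which it finishes its first pass through $K_k$, and $b_k$ the time at which it leaves. Then $f_{k+1}=b_k+w_k$, and either $b_k=f_k$ or $b_k$ is at most $6$ after the last release for $K_k$. A request of $K_k$ released at time $t$ waits at most $\max\{f_k-t,4\}$.

We have $b_1=f_1=w_0\le14=a_0-L_0+24$. Let $j\ge1$ be a round that starts. At each release for $K_{j+1}$, the online server is at distance at least $L_j-4$ from the point of $K_j$ that it occupies at time $a_j$. So the last such release is at time at most $a_j-L_j+5$, and
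$$b_{j+1}\le\max\{f_{j+1},\ a_j-L_j+24\}.$$
Now let round $i\le n-2$ start. Unrolling this recursion gives some $j\le i$ with
$$f_{i+2}\le a_j-L_j+24+\sum_{k=j+1}^{i+1}w_k .$$
Together with \eqref{eq:elapsed}, this yields
$$f_{i+2}-a_i\ \le\ 58+(L_j-w_j)+(w_i+w_{i+1}-2L_i)\ \le\ 58+2+9=69 .$$
All requests of $K_{i+2}$ are released after $a_i$. Hence $OPT(\sigma)\le69$.
\end{proof}

\begin{theorem}[{\bf lower bound on every graph}]
\label{thm:lower}
Every connected graph $G$ of cycle rank $g$ has $\CR(G)\ge g/80$.
\end{theorem}
\begin{proof}
Let $g\ge1$ and $\varepsilon=0$. Give a spanning tree positive lengths with total at most $1/2$. For $h=1,\ldots,g$, put $D_h=9+h$, and choose the length of the $h$-th non-tree edge so that its fundamental cycle $C_h$ has length $2D_h$. No shortest path traverses a whole non-tree edge. Hence distances between points of $C_h$ are measured along $C_h$. For $0\le t\le D_h$, let $p_h(t)$ be the point at distance $t$ along the $h$-th non-tree edge from a fixed end. The origin is $p_1(0)$.

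The antipodal points $p_h(0)$ and $p_h(D_h)$, taken as $x,y$ in either order, carry a trap of gain $2$. Indeed, let $x^\pm$ and $y^\pm$ be the points of $C_h$ at distance $1$ from $x$ and $y$, with $x^+$ and $y^+$ on the same half of the cycle. Then $\dist(x^s,y^s)=D_h-2$ and $\dist(x^s,y^{-s})=D_h$.

We list the centers in pairs $(x_0,x_1),(x_2,x_3),\ldots$. Phase $h$ begins with the trap on $C_h$. If $h<g$, it continues with one-point clusters at the pairs of centers
$$\{p_{h+1}(t),\ p_h(D_h-t)\},\qquad t=0,1,\ldots,D_h .$$
Thus one center moves from $p_h(0)$ to $p_{h+1}(0)$ and then out to $p_{h+1}(D_{h+1})$, where the next trap needs it. The other moves from $p_h(D_h)$ in to $p_h(0)$ and then to $p_{h+1}(0)$. Each step has length at most $1$, so the pairs can be ordered to satisfy (ii).

The distance between the centers of a pair in phase $h$ is within $1$ of $D_h$. Hence $|L_k-D_h|\le2$ whenever $K_k$ belongs to phase $h$, and (iii) holds. If $K_j$ and $K_i$ belong to phases $h\le h'$, then
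$$\Gamma(j,i)\ge2(h'-h-1)\ge2(L_i-L_j)-10 .$$
Lemma \ref{lemma:relay} gives $OPT(\sigma)+\Delta\le80$, while $OL(\sigma)\ge D_g-2=g+7$.
\end{proof}

\begin{theorem}[{\bf lower bounds in the plane}]
\label{thm:plane}
For every $\Delta>0$, no deterministic unit-speed algorithm for {\sc oTsp} has a constant ratio in the Euclidean plane. In the Manhattan plane, every deterministic algorithm of speed $1+\varepsilon$, $0<\varepsilon\le1/56$, has ratio $\Omega(1/\varepsilon)$.
\end{theorem}
\begin{proof}
The relay consists of consecutive traps. The $h$-th has $x=o=(0,0)$, $y=(D_h,0)$, $x^\pm=(0,\pm1)$ and $y^\pm=(D_h,\pm1)$, where $D_1=10$. Let $K_j$ and $K_i$ belong to traps $h\le h'$, so that $L_j=D_h$ and $L_i=D_{h'}$.

In the Euclidean plane the gain is $\gamma_h=\sqrt{D_h^2+4}-D_h\in(0,1)$. Put $D_{h+1}=D_h+\gamma_h/2$. Then $\Gamma(j,i)\ge2(L_i-L_j)-1$, so Lemma \ref{lemma:relay} applies with any number of traps. The gains are bounded away from zero while $D_h$ is bounded, so $D_h\to\infty$. Hence the ratio is unbounded.

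In the Manhattan plane the gain is $2$. Put $D_{h+1}=D_h+1/2$, and use all traps with $D_h+4\le1/(4\varepsilon)$. Since $i-j\le4(h'-h+1)$, the left side of \eqref{eq:budget} is at least
$$2(h'-h-1)-(h'-h+1)=2(L_i-L_j)-3 .$$
Lemma \ref{lemma:relay} applies again, and $\Lambda=\Omega(1/\varepsilon)$.
\end{proof}

\section{Single-server Online TSP}
\label{section:tsp}
Fix a network of cycle rank $g$, and put $N=72g+4$. We first prove a statement about walks that does not involve time, and then build the algorithm on it. Visiting a request means visiting its location.

\subsection{Separable Windows}
A {\em window} of length $n\ge1$ consists of points $z_0,\ldots,z_n$, called {\em anchors}, and finite sets of requests $R_0,\ldots,R_n$, called {\em blocks}. For $A\subseteq R_0$ and $B\subseteq R_n$, we define two costs.
\begin{itemize}
\item A {\em free walk} goes from $z_0$ to $z_n$ and visits $A$, $B$ and $R_1,\ldots,R_{n-1}$ in any order. Its least length is $\free(A,B)$.
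\item An {\em ordered walk} consists of legs $W_1,\ldots,W_n$, where $W_j$ goes from $z_{j-1}$ to $z_j$. Leg $W_1$ visits $A$, leg $W_n$ visits $B$, and for $0<j<n$ each request of $R_j$ is visited by $W_j$ or $W_{j+1}$. Its least length is $\ord(A,B)$.
\end{itemize}
The online server will use free walks, and we will compare it with ordered walks. Both costs depend only on the distances between the points of the window.

\begin{definition}[{\bf separable window}]
A window is separable if there are real functions $\varphi$ and $\psi$ such that, for all $A\subseteq R_0$ and $B\subseteq R_n$,
$$\free(A,B)\ \le\ \varphi(A)+\psi(B)\ \le\ \ord(A,B).$$
\end{definition}

A subtree is {\em isometric} if distances inside it agree with those in the network.

\begin{lemma}
\label{lemma:tree}
A window of length $2$ whose anchors and requests lie in an isometric subtree is separable.
\end{lemma}
\begin{proof}
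We may assume that the network is this tree, with all points of the window as vertices. Let $H$ be the smallest subtree containing $z_0,z_1,z_2$ and $R_1$, and let $|H|$ be its total length. For a set $X$ of requests, let $h(X)$ be the total length of the edges outside $H$ that are needed to connect $X$ to $H$. Put
$$\varphi(A)=2|H|-\dist(z_0,z_2)+2h(A),\qquad \psi(B)=2h(B).$$
The subtree spanned by $H$, $A$ and $B$ can be traversed from $z_0$ to $z_2$ using the edges between these two points once and its other edges twice. This gives $\free(A,B)\le\varphi(A)+\psi(B)$.

An ordered walk travels at least $2|H|-\dist(z_0,z_2)$ inside $H$. Its first leg has both ends in $H$, so it travels at least $2h(A)$ outside $H$. Likewise, its second leg travels at least $2h(B)$ outside $H$.
\end{proof}

\begin{lemma}
\label{lemma:cut}
A network of cycle rank $g\ge1$ has a nonempty set $S$ of at most $9g$ edges whose removal leaves only isometric subtrees.
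\end{lemma}
\begin{proof}
From each thread, take its first edge, its last edge, and an edge containing its midpoint. Each remaining component meets the core in a single branch vertex or in a subpath of one half of a thread. The rest of the component consists of trees attached at single vertices. A different simple path between two points of such a subpath must contain all of the thread outside the segment between them. It is therefore no shorter than that segment.
\end{proof}

\begin{lemma}
\label{lemma:separable}
In a network of cycle rank at most $g$, every window of length $N=72g+4$ is separable.
\end{lemma}
\begin{proof}
Subdivide edges so that all points of the window are vertices. This preserves the cycle rank, and we need only consider walks along whole edges. Keeping $g$ and $N$ fixed, we use induction on the number of edges. For the $18g+1$ indices $j=2,6,\ldots,N-2$, let $U_j$ be the window of length $2$ with anchors $z_{j-1},z_j,z_{j+1}$ and blocks $R_{j-1},R_j,R_{j+1}$.

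{\em Case (i): some $U_j$ lies in an isometric subtree.} This covers every network that is a tree. Let $\varphi_0,\psi_0$ be the functions given by Lemma \ref{lemma:tree} for $U_j$. Let $\ord^-$ and $\ord^+$ be the ordered costs of the windows with indices $0,\ldots,j-1$ and $j+1,\ldots,N$. Define
\begin{align*}
\varphi(A)&=\min_{X\subseteq R_{j-1}}\big(\ord^-(A,R_{j-1}\setminus X)+\varphi_0(X)\big),\\
\psi(B)&=\min_{Y\subseteq R_{j+1}}\big(\psi_0(Y)+\ord^+(R_{j+1}\setminus Y,B)\big).
\end{align*}
For minimizing sets $X$ and $Y$, join the two ordered walks by a shortest free walk of $U_j$ for $(X,Y)$. This shows that $\free(A,B)\le\varphi(A)+\psi(B)$.

Conversely, take an ordered walk for $(A,B)$. Let $X$ be the part of $R_{j-1}$ visited by $W_j$, and let $Y$ be the part of $R_{j+1}$ visited by $W_{j+1}$. These two legs have total length at least $\varphi_0(X)+\psi_0(Y)$. The earlier legs have length at least $\ord^-(A,R_{j-1}\setminus X)$, and the later legs have length at least $\ord^+(R_{j+1}\setminus Y,B)$. Thus $\varphi(A)+\psi(B)\le\ord(A,B)$.

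{\em Case (ii): no $U_j$ lies in an isometric subtree.} Take $S$ from Lemma \ref{lemma:cut}. Each $U_j$ meets at least two of the components left by removing $S$. The consecutive legs $W_{j-1},\ldots,W_{j+2}$ of an ordered walk visit all of $U_j$, so they traverse an edge of $S$. These groups of four legs are disjoint. Hence every ordered walk makes at least $18g\ge2|S|$ traversals of edges of $S$.

Let $\eta$ be the smallest length in $S$, and shorten every edge of $S$ by $\eta$. Writing $\free'$ and $\ord'$ for the new costs, we obtain
$$\ord'(A,B)\le\ord(A,B)-2|S|\eta .$$
For the new lengths, some shortest free walk traverses each edge at most twice. Indeed, deleting two of three or more traversals of an edge preserves connectivity and degree parities. What remains can therefore be traversed from $z_0$ to $z_N$, and it visits the same vertices. Consequently,
$$\free(A,B)\le\free'(A,B)+2|S|\eta .$$
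Contract the edges of length zero, deleting loops of length zero. This changes no distance, reduces the number of edges, and does not increase the cycle rank. By induction, there are functions $\varphi',\psi'$ for the new costs. Then $\varphi=\varphi'+2|S|\eta$ and $\psi=\psi'$ work for the original costs.
\end{proof}

\subsection{Algorithm on Networks}
The algorithm keeps a {\em guess} $F$, initially $\Delta$. We write $P=6NF$, so $P\ge24F$.

Anchors are needed at regular times, even when no request is released. We obtain them by interpolation. A {\em gap} is a nonempty interval $[a,b)=[t_i,t_{i+1})$. For such a gap, write $x=e_i$, $y=e_{i+1}$ and $d=\dist(x,y)$. For $t\in[a,b)$, we define a point $\guide(t)$ as follows.
\begin{itemize}
\item If $b-a\le F$, then $\guide(t)=y$.
\item Otherwise, fix one shortest path $\pi$ from $x$ to $y$ for this gap. A point of $\pi$ is {\em forced} if it lies on every walk from $x$ to $y$ of length at most $b-a+F$. Then $\guide(t)$ is the first forced point of $\pi$ at distance at least $\min\{t-a,d\}$ from $x$.
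\end{itemize}
The forced points form a closed set containing $y$, so $\guide(t)$ exists. It is known at time $b$.

The algorithm works in {\em epochs}. At the start of an epoch, let the oldest outstanding request have release time $\tau$ and location $z_0$. Put $R_0=\emptyset$, and for $j\ge1$ put
$$R_j=\{\text{requests released in }[\tau+6(j-1)F,\ \tau+6jF)\},\qquad z_j=\guide(\tau+(6j-5)F).$$
A request stays in its block even if it has already been served in passing. Window $i$ consists of the anchors and blocks with indices $(i-1)N,\ldots,iN$. It is completely known once a request with release time at least $\tau+iP$ has appeared. The algorithm then fixes functions $\varphi_i,\psi_i$ for it by Lemma \ref{lemma:separable}. Algorithm \ref{alg:network} gives the pseudocode.

\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\STATE $F\leftarrow\Delta$
\LOOP
\STATE wait until some request is outstanding, and start an epoch
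\STATE move to $z_0$ along a shortest path; $A_1\leftarrow\emptyset$; $i\leftarrow1$
\WHILE{a request with release time at least $\tau+(i+1)P$ has appeared}
\STATE partition $R_{iN}$ into $B_i$ and $A_{i+1}$ so as to minimize $\psi_i(B_i)+\varphi_{i+1}(A_{i+1})$
\STATE {\bf stage $i$:} follow a shortest free walk of window $i$ for $(A_i,B_i)$
\STATE $i\leftarrow i+1$
\ENDWHILE
\STATE {\bf flush:} follow a shortest walk through the requests outstanding now, and end the epoch
\ENDLOOP
\end{algorithmic}
\vspace{1mm}
Two rules apply at all times. If no request is outstanding, end the epoch. If an outstanding request has waited $12P$, end the epoch and set $F\leftarrow4F$ (a {\em time-out}).
\caption{Single-server algorithm for {\sc oTsp} on a network with spatial locality $\Delta$}
\label{alg:network}
\end{algorithm}

\vspace{2mm}
\noindent{\bf Analysis of the Algorithm.}
Fix a $\Delta$-local sequence. Call a guess $F$ {\em good} if $F\ge\max\{OPT,\Delta\}$ and no thread has length in $(F/(3g),\,26P]$. For $g=0$ the second condition is void. We show that no time-out occurs under a good guess. The first step is that an offline server can visit the anchors in addition to the requests.

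\begin{lemma}
\label{lemma:guide}
Consider an epoch with a good guess. There is a trajectory $W^*$ of speed at most $1$, starting at $z_0$ at time $\tau-F$, such that:
\begin{itemize}
\item[(a)] it visits each request with release time $t\ge\tau$ during $[t,t+F]$;
\item[(b)] it visits $\guide(t)$ during $[t,t+5F]$, for every $t\ge\tau$ in a gap of length at most $12P$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W$ be an optimal offline trajectory. Since $\dist(z_0,W(\tau))\le F$, we can start at $z_0$ at time $\tau-F$ and join $W$ at time $\tau$. This gives (a). It also gives (b) for gaps of length at most $F$.

Consider a gap $[a,b)$ with $a\ge\tau$ and $F<b-a\le12P$. The trajectory $W$ visits $x$ during $[a,a+F]$ and then $y$ during $[b,b+F]$. In particular, $d\le b-a+F$.

Suppose that a point of $\pi$ is not forced. Then $\pi$, together with a walk of length at most $b-a+F$ that avoids the point, contains a cycle through it. This cycle has length at most $2(12P+F)\le26P$. As $F$ is good, each of its threads has length at most $F/(3g)$. All threads that short have total length at most $F$, so the unforced points of $\pi$ have total length at most $F$. Writing $q=\dist(x,\guide(t))$, we conclude that
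$$t-a\le q\le t-a+F\quad\text{if }t-a\le d,\qquad\text{and}\qquad\guide(t)=y\quad\text{if }t-a>d .$$

{\em Case (i): $b-a<d+3F$.} We leave $W$ unchanged. Since $\guide(t)$ is forced, $W$ passes it on the way from $x$ to $y$, at a time in
$$[a+q,\ b+F-(d-q)]\subseteq[a+q,\ a+q+4F].$$
If $t-a\le d$, this lies in $[t,t+5F]$. If $t-a>d$, the visit to $y$ during $[b,b+F]$ lies in $[t,t+4F]$.

{\em Case (ii): $b-a\ge d+3F$.} No request is served by $W$ during $(a+F,b)$, and we reroute it there. It goes to $x$ and leaves at time $a+2F$. It follows $\pi$ at unit speed, waits at $y$ until time $b-F$, and reaches $W(b)$ at time $b$. This is possible because $\dist(W(a+F),x)\le F$ and $\dist(y,W(b))\le F$. If $t-a\le d$, it visits $\guide(t)$ at time $a+2F+q\in[t+2F,t+3F]$. Now let $t-a>d$. The trajectory is at $y$ throughout $[a+2F+d,\,b-F]$ and again at some time in $[b,b+F]$. One of these times lies in $[t,t+2F]$.

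The rerouting for any other gap takes place before $a$ or after $b+F$. So the changes do not interfere with one another or with Case (i), and they preserve (a).
\end{proof}

\begin{lemma}
\label{lemma:epoch}
Suppose that an epoch has a good guess and starts by time $\tau+3P$. Then it has no time-out, and its flush, if there is one, lasts at most $3P$.
\end{lemma}
\begin{proof}
From time $\tau$ until the epoch ends, some request is always outstanding, and no outstanding request has waited more than $12P$. Hence every gap used for an anchor in this epoch has length at most $12P$. Take $W^*$ from Lemma \ref{lemma:guide}, and put $s_0=\tau-F$. For each further anchor $z_j$ that becomes known, choose a time
$$s_j\in[\tau+(6j-5)F,\ \tau+6jF]$$
at which $W^*$ visits it. These times increase with $j$. The requests of $R_j$ are visited by $W^*$ during $[\tau+6(j-1)F,\ \tau+(6j+1)F]$, and hence between $s_{j-1}$ and $s_{j+1}$.

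{\em The stages.} Suppose that stage $i$ starts, so that windows $1,\ldots,i+1$ are known. For $1\le k\le i+1$, let $B_k^*$ be the part of $R_{kN}$ visited by $W^*$ during $[s_{kN-1},s_{kN}]$. Let $A_{k+1}^*=R_{kN}\setminus B_k^*$ and $A_1^*=\emptyset$. Between $s_{(k-1)N}$ and $s_{kN}$, the trajectory $W^*$ is an ordered walk of window $k$ for $(A_k^*,B_k^*)$.

The quantity $\varphi_{i+1}(A_{i+1})+\psi_{i+1}(B_{i+1}^*)$ is nonnegative, since it bounds a free cost from above. So the total length of stages $1,\ldots,i$ is at most
\begin{align*}
\sum_{k=1}^{i}\big(\varphi_k(A_k)+\psi_k(B_k)\big)
&\le\varphi_1(\emptyset)+\sum_{k=1}^{i}\big(\psi_k(B_k)+\varphi_{k+1}(A_{k+1})\big)+\psi_{i+1}(B_{i+1}^*)\\
&\le\sum_{k=1}^{i+1}\big(\varphi_k(A_k^*)+\psi_k(B_k^*)\big)\\
&\le s_{(i+1)N}-s_0\ \le\ (i+1)P+F .
\end{align*}
The second inequality holds by the choice of the partitions, and the third by separability.

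{\em The first move.} By locality, the server was within distance $\Delta\le F$ of $z_0$ at time $\tau$. At the start of the epoch it is therefore within distance $3P+F$ of $z_0$, and it arrives there by time $\tau+6P+F$. No time-out occurs up to then.

Let {\em step $i$} mean stage $i$, or the flush if that is performed instead. By the bounds above, step $i$ starts by time $\tau+(i+6)P+2F$. If it is a stage, it ends by time $\tau+(i+7)P+2F$. The earlier stages have served all blocks with index below $(i-1)N$. So every request outstanding during step $i$ has release time at least $\tau+(i-1)P-6F$.

{\em The flush.} If step $i$ is the flush, all its requests were released before $\tau+(i+1)P$. The trajectory $W^*$ visits them during the part of
$$[\tau+(i-1)P-6F,\ \tau+(i+1)P+F]$$
on which it is defined. It visits the server's position $z_{(i-1)N}$ within the first $6F$ time units of this interval. The server could follow this piece of $W^*$ back to its beginning and then forward to its end. Hence the flush lasts at most $6F+(2P+7F)\le3P$.

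In all cases, step $i$ ends by time $\tau+(i+9)P+2F$. So no request outstanding during the step has waited more than $10P+8F<12P$.
\end{proof}

\begin{theorem}[{\bf {\sc oTsp} on networks}]
\label{thm:upper}
On every network of cycle rank $g\ge1$ and for every $\Delta$-local sequence, Algorithm \ref{alg:network} satisfies
$$OL(\sigma)\le288N\,(1872\,gN)^{3g}\cdot\max\{OPT(\sigma),\Delta\},\qquad N=72g+4 .$$
On every tree it satisfies $OL(\sigma)\le1152\max\{OPT(\sigma),\Delta\}$.
\end{theorem}
\begin{proof}
We claim that every epoch with a good guess starts by time $\tau+3P$. If no request was outstanding before the epoch, it starts at time $\tau$. After a time-out, the oldest request has waited $12(P/4)=3P$. Otherwise, the epoch follows a completed flush under the same guess. All outstanding requests were then released during that flush, which lasted at most $3P$ by induction and Lemma \ref{lemma:epoch}. This proves the claim. By Lemma \ref{lemma:epoch}, the guess never increases beyond the first good value $F^*$ in $\Delta,4\Delta,16\Delta,\ldots$. By the time-out rule, every request is served within time $12\cdot6NF^*=72NF^*$.

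Let $M=\max\{OPT,\Delta\}$. The first guess that is at least $M$ is at most $4M$. If $g=0$, this guess is good and $N=4$, which gives the bound for trees.

If $g\ge1$, a thread of length $\lambda$ rules out only the guesses in $[\lambda/(156N),\,3g\lambda)$. There are at most $1+\log_4(468gN)$ of these. As there are at most $3g$ threads, $F^*\le4M(1872\,gN)^{3g}$.
\end{proof}

The proof for trees applies without change to the real line. Theorems \ref{thm:lower} and \ref{thm:upper} together give the main result.

\begin{theorem}[{\bf characterization}]
\label{thm:main}
Every connected graph $G$ of cycle rank $g$ satisfies
$$g/80\ \le\ \CR(G)\ \le\ (g+2)^{O(g+1)}.$$
Hence, for any class of connected graphs, $\CR$ is bounded on the class if and only if the cycle rank is bounded on it.
\end{theorem}

\section{Single-server Online DARP}
\label{section:darp}
We now show that a slightly faster server removes all dependence on the space. The algorithm {\sc Batch} is the {\sc Ignore} strategy \cite{Ascheuer00,Hauptmeier00} with a prescribed endpoint for each trip.
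\begin{quote}
Whenever the server is idle and some released requests belong to no batch yet, form a batch from all of them. Follow, at full speed, a shortest walk that serves the batch and ends at the source of its most recently released request.
\end{quote}
A request joins a batch even if it was already served in passing. The algorithm needs no knowledge of $\Delta$ or $OPT$. A {\em busy period} is a maximal sequence of batches in which each batch after the first was released during its predecessor.

\begin{theorem}[{\bf {\sc oDarp} on arbitrary metric}]
\label{thm:speed}
Let $0<\varepsilon\le1$. With speed $1+\varepsilon$, {\sc Batch} satisfies $OL(\sigma)\le12\,OPT(\sigma)/\varepsilon+2\Delta$ on every $\Delta$-local sequence.
\end{theorem}
\begin{proof}
Let $F=OPT(\sigma)$, and let $W$ be an optimal trajectory. Number the batches of a busy period from $1$. Let batch $i$ run from time $T_i$ to time $T_{i+1}$, and let its last request have release time $\tau_i$ and source $q_i$. Put $u_i=\tau_{i+1}-\tau_i$ and $\lambda_i=T_{i+1}-\tau_i$. Batch $i+1$ is released during $(T_i,T_{i+1}]$. Hence, whenever the batches concerned exist,
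$$u_i\le\lambda_i\le u_i+u_{i+1}.$$

To serve batch $i+1$, the server could go from $q_i$ to $W(\tau_i)$, follow the route of $W$ up to $W(\tau_{i+1}+F)$, and go to $q_{i+1}$. The first and last parts have length at most $F$ each, so the total is at most $u_i+3F$. Therefore
$$\lambda_{i+1}\le\lambda_i-u_i+\frac{u_i+3F}{1+\varepsilon}=\lambda_i+\frac{3F-\varepsilon u_i}{1+\varepsilon}.$$
Applying this twice and using $u_i+u_{i+1}\ge\lambda_i$ gives
$$\lambda_{i+2}\le\frac{\lambda_i+6F}{1+\varepsilon}.$$

All of batch $1$ is released at time $T_1$, when the server is within distance $\Delta$ of $q_1$. The same kind of route shows that $\lambda_1\le\Delta+3F$, and hence $\lambda_2\le\Delta+6F$. By induction, $\lambda_i\le\Delta+6F/\varepsilon$ for all $i$. A request of batch $1$ waits at most $\lambda_1$. A request of batch $i+1$ waits at most $T_{i+2}-\tau_i=\lambda_{i+1}+u_i\le\lambda_{i+1}+\lambda_i$.
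\end{proof}

By Theorem \ref{thm:plane}, the order $1/\varepsilon$ is optimal already for {\sc oTsp} in the Manhattan plane.

\section{Completion Times on Line Metric}
\label{section:line}
We return to the objective of \cite{GS25}. The server has unit speed and is nomadic, that is, it need not return to the origin.

\begin{theorem}[{\bf nomadic {\sc oTsp} on line metric}]
\label{thm:line}
On the line with spatial locality $\Delta$, {\sc Batch} serves each {\sc oTsp} request released at time $t$ by time $t+8\sqrt{\Delta t}+12\Delta$. If the request locations and the origin have diameter $D>0$ and $\delta=\Delta/D$, its makespan is at most $1+8\sqrt\delta+12\delta$ times the optimal makespan.
\end{theorem}
\begin{proof}
Consider a busy period, with $T_i$ as above. Let $h_i$ be the length of the smallest interval containing batch $i$ and the server's position at time $T_i$. The walk for batch $i$ stays in this interval and has length between $h_i$ and $2h_i$. Locality gives $h_1\le2\Delta$ and $h_{i+1}\le h_i+2\Delta$. If $h_i>2\Delta$, it follows that
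$$T_i\ \ge\ \sum_{k=1}^{i-1}h_{i-k}\ \ge\ \sum_{k\ge1}\max\{h_i-2k\Delta,0\}\ \ge\ \frac{(h_i-2\Delta)^2}{4\Delta}.$$
So $h_i\le2\Delta+2\sqrt{\Delta T_i}$ in all cases. A request of the first batch waits at most $4\Delta$. A request released at time $t$ during batch $i$ waits at most
$$2h_i+2h_{i+1}\le4h_i+4\Delta\le8\sqrt{\Delta t}+12\Delta .$$
The optimal makespan is at least $t_m$ and at least $D$, which gives the second claim.
\end{proof}

The theorem also bounds the sum of completion times on the line, an objective left for future work in \cite{GS25}. For every $\eta>0$ we have $8\sqrt{\Delta t}\le\eta t+16\Delta/\eta$. So this sum is at most $1+\eta$ times its optimum, plus $(12+16/\eta)\Delta$ per request.

\section{Concluding Remarks}
\label{section:conclusion}
For single-server {\sc oTsp} with worst-case edge lengths, spatial locality gives maximum waiting time $O(OPT+\Delta)$ exactly on the classes of graphs with bounded cycle rank. With speed $1+\varepsilon$, it gives $O(OPT/\varepsilon+\Delta)$ on arbitrary metrics.

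We have not determined the rate at which the ratio grows with $g$: our lower bound is linear, and our upper bound is $(g+2)^{O(g+1)}$. Windows of length $O(g+1)$ suffice in Lemma \ref{lemma:separable}, so the whole superlinear factor comes from the search for a scale that avoids all thread lengths. Whether a polynomial ratio is possible remains open. We also leave open the cases of several servers and of uncapacitated {\sc oDarp} at unit speed.

\end{document}
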